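# Calibrated Bayesian inference with rescaled process priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a prior by superposing rescaled processes whose local law, and not only whose scale, is learned from the data. The prior depends neither on the sample size nor on the smoothness of the true function. We prove that its pointwise 95% credible intervals asymptotically cover the true function on 95% of the domain. For every Hölder function this holds up to a displacement of the end points that is negligible relative to the minimax rate. For almost every function, in a perturbative sense, it holds without any correction. The posterior contracts at the minimax rate, and the radius of a credible ball equals the estimation error to first order. The results cover the white noise model for every smoothness, and density estimation, regression and classification for smoothness above $1/2$.

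## 1. Introduction

A nonparametric Bayesian analysis is commonly summarized by the posterior mean and a band of pointwise credible intervals. For Gaussian process priors the quality of this summary depends on the length scale. Van der Vaart and Van Zanten [24] showed that a smooth stationary process, rescaled as $t\mapsto W_{t/c_n}$, gives a posterior that contracts around an $\alpha$-smooth function at the minimax rate
$$\varepsilon_n=n^{-\alpha/(2\alpha+1)},$$
up to a logarithmic factor. The scale can be learned from the data [25], and other priors avoid the logarithm [5]. Such results control the order of magnitude of the band. They do not say how much of the true function lies inside it.

At the optimal scale, bias and posterior spread are of the same order, and no adaptive method can guarantee coverage at a prescribed point (cf. [14]). Wahba [26] proposed to read the intervals *across the function*: 95% of them should cover. The support for this reading in [26] and [17] rests on approximations and simulations. The coverage theorems for adaptive priors in [23], [22] and [21] require a self-similarity or tail condition, and they enlarge the credible set by a large constant or a logarithmic factor. For the squared exponential process with estimated scale, credible balls can fail altogether [8]. Exact coverage is known for sets defined through weak norms ([3], [19]), and there are frequentist constructions that bound the average coverage from below ([2], [1]).

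In this paper we show that Wahba's reading can be made exact, at no cost in the rate. We exhibit one prior whose equal-tailed $(1-\gamma)$-credible intervals $C_n(t)$ satisfy
$$\lambda\{t\in A: w_0(t)\in C_n(t)\}\to(1-\gamma)\lambda(A) \tag{1.1}$$
in probability, for all $\gamma\in(0,1)$ and all Borel sets $A$. Here $\lambda$ is Lebesgue measure and $w_0$ is the true function. Uniformly over every Hölder ball, (1.1) holds up to moving the end points by $o(\varepsilon_n)$. For noninteger $\alpha$ it holds as it stands for almost every small random perturbation of any given $\alpha$-smooth function. For such functions the ratio of the radius of a credible ball to the error of its centre also tends to one. Calibration is not bought with wide intervals: in white noise, for noninteger $\alpha$, the marginal posteriors are asymptotically minimax, including the constant, for the interval score averaged over all levels.

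The idea is to apply the rescaling of [24] to the true function. On the time scale $c_n$ this function is a long signal, observed in noise of unit size, and its local patterns have an empirical distribution. If the prior drew its patterns from this distribution, then posterior probabilities would be frequencies. The scale of a Gaussian process can only match the size of the patterns. We let Dirichlet processes learn their distribution.

This connects the problem with Robbins' compound decision theory [20]. The closest earlier results are those of Datta [4] and Ignatiadis and Kankanala [11] on the risk of Bayes compound rules, and of Zhang [27], who applied empirical Bayes rules to single wavelet coefficients. The error at a point depends on many coefficients jointly, so we need whole posterior distributions for patterns of growing dimension. The patterns must also straddle the scale $c_n$, which is unknown. We arrange this by staggering the scales over the domain, a device akin to the shifting technique of [9].

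The results are asymptotic, and our error bounds decrease very slowly. Whether a prior of this kind performs well at moderate sample sizes requires further study. So does the range $\alpha\le1/2$ outside the white noise model.

Section 2 defines the prior and compares its posterior with an oracle posterior in a Gaussian experiment. The statistical results are stated and proved in Section 3.

We write $\|\cdot\|$ for the norm of $L_2[0,1]$, $k$ for the largest integer strictly below $\alpha$, and $[w]_\alpha$ for the Hölder constant of order $\alpha-k$ of $w^{(k)}$. The Hölder ball is
$$\Sigma(\alpha,L)=\{w:[w]_\alpha\le L,\ \|w\|\le L\}.$$
Further,
$$N=n\varepsilon_n^2=n^{1/(2\alpha+1)},\quad \Lambda=\log n,\quad J=\lfloor\log_2N\rfloor,\quad J_\pm=J\pm\lceil4\log_2\Lambda\rceil .$$
The symbol $\lesssim$ means inequality up to a constant, and $\preceq$ inequality up to a power of $\Lambda$. The positive constants $c,C$ may change from line to line. All estimates are for large $n$ and uniform in $w_0\in\Sigma(\alpha,L)$. Wasserstein distances are denoted by $\mathcal W_1,\mathcal W_2$. Standard facts on the Dirichlet process can be found in [6].

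## 2. Prior processes

### 2.1. Rescaled exchangeable patterns

For $i\ge0$ let $m_i$ be the largest power of 2 not exceeding $\sqrt{\log(i+3)}$, and let $r_i=1+\log_2m_i$. Divide $(0,1]$ into $m_i$ equal parts, numbered $q=0,\dots,m_i-1$, and cut part $q$ into dyadic intervals of length $2^{-j}$, where
$$j=m_0+\dots+m_{i-1}+q .$$
These intervals form a partition $\mathcal P_i$. We call them *cells* of *level* $j$. Each level occurs in exactly one partition, and its cells have total length $1/m_i$. The cells of $\mathcal P_{i+1}$ inside a cell of $\mathcal P_i$ are its *children*.

For $I\in\mathcal P_i$ let $H_I$ be the space of functions on $I$ that are polynomials of degree less than $r_{i+1}$ on each child and are orthogonal to the polynomials of degree less than $r_i$ on $I$. Then $L_2[0,1]$ is the orthogonal sum of the constants and the spaces $H_I$. We write $w_I$ for the projection of $w$ on $H_I$.

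Split the cells of level $j$ into *groups* of $K_j=2^{\lfloor\sqrt j\rfloor}$ consecutive cells. Since $K_j2^{-j}\le1/m_{i+1}$, all children of the cells of a group have the same level. After rescaling to $(0,1]$, the spaces $H_I$ of a group $g$ therefore coincide with one subspace $H_g\subset L_2[0,1]$.

Independently for each group, let $G_g$ be a Dirichlet process whose base measure is the standard Gaussian distribution on $H_g$, with total mass one. Given $G_g$, let the *patterns* $\xi_I$, $I\in g$, be i.i.d. from $G_g$, extended by zero outside $(0,1]$. The prior $\Pi$ is the law of
$$W_t=Z_0+\sum_{j=0}^{M}\ \sum_{I=(l2^{-j},(l+1)2^{-j}]}\xi_I(2^jt-l). \tag{2.1}$$
The inner sum is over the cells of level $j$. The variables $Z_0\sim N(0,1)$ and $M$ are independent of each other and of the patterns, and
$$\Pr(M=j)=\pi_j\propto\exp\big(-2^j/(j+1)\big).$$
Almost surely $M$ is determined by $W$. In the proofs $Z_0$ counts as one more group of level 0, with a single one-dimensional pattern.

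Let $m$ be the value of $m_i$ at level $J$, so that $m\to\infty$. At levels between $J/2$ and $2J$ we have $m/2\le m_i\le2m$. Hence, for cells of level at most $J_+$, the children are at most $4m$ levels finer, the polynomial degrees are less than $r=2+\log_2m$, and $\dim H_I\le r2^{4m}=\Lambda^{o(1)}$. By Taylor's theorem, for a cell $I$ of level $j$,
$$\sum_{I'\subseteq I}\|w_{0,I'}\|^2\lesssim2^{-j(2\alpha+1)},\qquad \sum_{\text{level}(I')>j}\|w_{0,I'}\|^2\lesssim2^{-2\alpha j}. \tag{2.2}$$

In the rest of this section we study a Gaussian experiment with weights $\iota_g\in[1/C,C]$. For $I\in g$, let $\theta_I$ and $x_I$ be the coordinate vectors of $\sqrt{n\iota_g}\,w_I$ and $\sqrt{n\iota_g}\,w_{0,I}$. Within a group we use orthonormal bases that are translates of each other. We observe
$$y_I=x_I+z_I,$$
with independent standard normal vectors $z_I$. The case $\iota_g=1$ is the white noise model. Distances in this section refer to the norm $|w|^2=\sum_I|\theta_I|^2\asymp n\|w\|^2$.

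Let $\phi$ be the standard normal density. For a distribution $G$ write $f_G=G*\phi$ and $G(d\theta\mid y)=\phi(y-\theta)G(d\theta)/f_G(y)$. Let $G^0_g$ be the empirical distribution of $(x_I:I\in g)$. The *oracle posterior* $P^\circ$ makes the $\theta_I$ independent, with laws $G_g^0(\cdot\mid y_I)$. We use Robbins' observation repeatedly:

**(R)** *If $I$ is chosen uniformly from $g$, then the conditional law of $x_I$ given $y_I$ is $G^0_g(\cdot\mid y_I)$.*

In particular, for every measurable map $T$,
$$\sum_{I\in g}\mathbb E\!\int|\theta_I-x_I|^2dP^\circ\le2\sum_{I\in g}\mathbb E|T(y_I)-x_I|^2. \tag{2.3}$$

Fix an integer $a\ge0$, which will tend to infinity after $n$. Call a cell *critical* if its level is at most $J+a$ and that of its children exceeds $J+a$. The critical cells form whole groups, and they partition $(0,1]$.

**Lemma 2.1.** *We have $\mathbb E\int|w-w_0|^2dP^\circ\lesssim N$. The noncritical cells contribute at most $(C2^{-2\alpha a}+o(1))N$ to this expectation.*

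*Proof.* There are $O(2^aN/m)$ cells of level at most $J+a$. For cells whose children are among these, take $T$ to be the identity in (2.3). Their total dimension is $O(r2^aN/m)=o(N)$. For cells of level above $J+a$, take $T=0$ and use (2.2).

On a critical cell $I$, consider the piecewise polynomials of degree at most $k$ on dyadic intervals of length $\lambda(I)\wedge2^{-J}$. Project this space on $H_I$, and let $T$ be the projection on the image. Its variance is at most $(k+1)(2^J\lambda(I)+1)$, and its squared bias is $O(n\lambda(I)2^{-2\alpha J})$. Both sum to $O(N)$. □

### 2.2. A single group

Consider a group $g$ of level $j\le J_+$, with $K$ cells and patterns of dimension $D$. Write $G^0=G_g^0$ and $f_0=f_{G^0}$. In the present coordinates the base measure is $N(0,\tau^2\mathrm{Id})$, where $\tau^2=n\iota_g2^{-j}\in[1,Cn]$, and $|x_I|\lesssim\tau$.

Let $P_g$ be the posterior of $G=G_g$ and $(\theta_I:I\in g)$, given that $M\ge j$. Let $p_g(y)$ be the corresponding marginal density of the data, and put
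$$S_g=\sum_{I\in g}\log f_0(y_I)-\log p_g(y).$$

**Lemma 2.2.** *Let $U_I=C(\Lambda^2+|z_I|^2)$, with $C$ sufficiently large. Then $S_g\le\sum_{I\in g}U_I$. Under $P_g$, the conditional expectation of $\exp(|\theta_I-y_I|^2/4)$ given the other patterns is at most $e^{U_I}$. In particular $\mathbb E\int|\theta_I-y_I|^p\,dP_g\lesssim\Lambda^p$ for every fixed $p$.*

*Proof.* By the Pólya urn scheme, the prior law of $\theta_I$ given any set of other patterns is bounded below by $K^{-1}N(0,\tau^2\mathrm{Id})$. The integral of $e^{-|\theta-y_I|^2/2}$ under this law is thus at least
$$K^{-1}(1+\tau^2)^{-D/2}\exp\Big(-\frac{|y_I|^2}{2(1+\tau^2)}\Big)\ge e^{-U_I}.$$
The first claim follows since $f_0\le(2\pi)^{-D/2}$, and the second since $e^{-|\theta-y_I|^2/4}\le1$. □

Now let $J_-\le j\le J_+$, and put $\delta=\exp(-\Lambda^{2/5})$. Then $|x_I|\preceq1$ by (2.2), and $\log K\asymp\sqrt\Lambda$. So $1/\delta$ exceeds every power of $\Lambda$, and $K$ exceeds every power of $1/\delta$. The next lemma says that, under the posterior, the pairs $(\theta_I,y_I)$ resemble a sample from the model with prior $G$.

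**Lemma 2.3.** *For $J_-\le j\le J_+$ we have $\mathbb ES_g^+\lesssim K\delta^4$. For every measurable $F$ with values in $[0,1]$,*
$$\mathbb E\int\Big(\frac1K\sum_{I\in g}F(G,\theta_I,y_I)-\bar F(G)\Big)^+dP_g\lesssim\delta, \tag{2.4}$$
*where $\bar F(G)=\iint F(G,\theta,y)\phi(y-\theta)\,dy\,G(d\theta)$. Moreover, $\mathbb E\int\|f_G-f_0\|_1\,dP_g\lesssim\delta$.*

*Proof.* Take a grid of cubes of diameter $\delta^5$. The points $x_I$ occupy $A_1\le\exp(CD\Lambda^{2/5})\le\sqrt K$ of them, each of base measure at least $e^{-C\Lambda^2}$. In the stick-breaking representation of $G$, require that the first $A_1$ atoms fall one in each occupied cube. Require also that the first $A_1$ stick proportions, which are uniform, are within $\delta^5/(A_1K)$ of the values that reproduce the $G^0$-masses of the cubes. This event has prior probability at least $e^{-CA_1\Lambda^2}$. On it, each of these atoms carries at least $1-\delta^5$ times the $G^0$-mass of its cube. Jensen's inequality then gives
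$$\log\frac{f_0(y)}{f_G(y)}\le3\delta^5+\delta^5\int|y-x|\,G^0(dx\mid y).$$
By (R) it follows that $\mathbb ES_g^+\lesssim A_1\Lambda^2+K\delta^5\sqrt D\lesssim K\delta^4$.

Let $A_2=\lceil K\delta^3\rceil$. For any event $B$, possibly depending on the data,
$$P_g(B)\le1\{S_g>A_2/2\}+e^{A_2/2}\iint1_B\prod_{I\in g}\frac{\phi(y_I-\theta_I)G(d\theta_I)}{f_0(y_I)}\,\Pi(dG). \tag{2.5}$$
The indicator has expectation $O(\delta)$. As in [12], the inequality between geometric and arithmetic means gives, for $u\ge0$,
$$\mathbb E\prod_{I\in g}\frac{u(y_I)}{f_0(y_I)}\le\Big(\int u\Big)^K. \tag{2.6}$$
Let $B$ be the event that the difference in (2.4) exceeds $\delta$. Then
$$1_B\le\prod_{I\in g}\exp\big(4\delta(F(G,\theta_I,y_I)-\bar F(G)-\delta)\big).$$
By (2.6) and Hoeffding's lemma, the double integral in (2.5) has expectation at most $e^{-2K\delta^2}$. This proves (2.4).

Let $\mathcal G$ be the event that the first $A_2$ atoms of $G$ have norm at most $\tau K$ and total weight at least $1-\delta$. Minus the logarithm of the remaining weight is gamma distributed with shape $A_2$, so
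$$\Pi(\mathcal G^c)\le\frac{(\log(1/\delta))^{A_2}}{A_2!}+A_2e^{-K^2/4}\le e^{-A_2}.$$
By (2.5) and (2.6), $\mathbb EP_g(\mathcal G^c)\lesssim\delta$.

Discretizing atoms and weights gives a set of $\exp(CA_2\Lambda^2)$ densities such that, on $\mathcal G$, each $f_G$ is within $L_1$-distance $C\delta$ of a member $u=u(G)$. Put $B_u=\{f_0>u\}$. Then
$$\tfrac12\|f_G-f_0\|_1\le\int_{B_u}(f_0-f_G)+C\delta.$$
The fraction of the $y_I$ that lie in $B_u$ has mean $\int_{B_u}f_0$. By Hoeffding's inequality, its maximal deviation over $u$ has expectation $O(\sqrt{A_2\Lambda^2/K})=O(\delta)$. Now apply (2.4) with $F=1\{y\in B_{u(G)}\}$. □

Let $P_g^\circ$ be the law of $(\theta_I:I\in g)$ under $P^\circ$. In Wasserstein distances, $P_g$ stands for its $\theta$-marginal.

**Lemma 2.4.** *For $J_-\le j\le J_+$,*
$$\mathbb E\,\mathcal W_2^2(P_g,P_g^\circ)\lesssim K\Lambda^{-1/13},\qquad \mathbb E\int\sum_{I\in g}|\theta_I|^2dP_g\le\sum_{I\in g}|x_I|^2+K\delta^{1/5}.$$

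*Proof.* Let $d$ be the transportation distance for the cost $|\theta-\theta'|\wedge1$. We first deconvolve, following [16]. Let $\chi$ be the probability density proportional to $(\sin(x/4)/x)^4$, and let $\chi_\sigma$ be its rescaling by $\sigma=\Lambda^{-1/6}$. The Fourier transform of $\chi_\sigma$ is continuously differentiable and supported in $[-1/\sigma,1/\sigma]$. Hence $\chi_\sigma=v*\phi$ on the real line, with $\|v\|_1\lesssim\|\hat v\|_2+\|\hat v'\|_2\lesssim e^{1/\sigma^2}$. Smoothing $G$ and $G^0$ with $\chi_\sigma^{\otimes D}$ gives
$$d(G,G^0)\lesssim\sigma\sqrt D+(Ce^{1/\sigma^2})^D\|f_G-f_0\|_1.$$
Since $D/\sigma^2=o(\Lambda^{2/5})$, Lemma 2.3 yields $\mathbb E\int d(G,G^0)\,dP_g\lesssim\sigma\sqrt D$.

Next let $F(G,y)=d(G(\cdot\mid y),G^0(\cdot\mid y))$. By duality, $F(G,y)$ is, up to an arbitrarily small error, the difference of the two integrals of a 1-Lipschitz function $u_y$ with values in $[0,1]$, chosen measurably in $y$. The function $\theta\mapsto\int u_y(\theta)\phi(y-\theta)\,dy$ is 2-Lipschitz and has values in $[0,1]$. Therefore
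$$\bar F(G)\le2d(G,G^0)+\|f_G-f_0\|_1.$$
Given $G$ and the data, the $\theta_I$ are independent with laws $G(\cdot\mid y_I)$. Couple them independently and $d$-optimally with variables $\theta_I^\circ$ of law $G^0(\cdot\mid y_I)$. By (2.4), the group average of $|\theta_I-\theta_I^\circ|\wedge1$ has expectation $O(\sigma\sqrt D)$.

Apply (2.4) to $F=(\delta^{1/2}|\theta-y|^4)\wedge1$, and bound the truncation error by the eighth moment in Lemma 2.2. This shows that the group average of $|\theta_I-y_I|^4$ has expectation $O(D^2)$. By (R) the same holds for $\theta_I^\circ$. The inequality $s^2\le(s\wedge1)^{1/2}(1\vee s^2)$ and Cauchy–Schwarz now bound $\mathbb E\,\mathcal W_2^2(P_g,P_g^\circ)$ by $CKD^{5/4}\sigma^{1/2}$. This proves the first assertion.

For the second, let $X=|\theta|^2-|y|^2+D$. If $y\sim N(\theta,\mathrm{Id})$, then $X$ has mean zero and variance $4|\theta|^2+2D$. Put $R=\delta^{-1/4}$ and $\tilde X=X1\{|\theta|\le R,|X|\le R^3\}$. The mean of $\tilde X$ is $O(1/R)$ for every $\theta$. So by (2.4) the group average of $\tilde X$ has expected posterior mean at most $C(1/R+R^3\delta)$. By Lemma 2.2, replacing $\tilde X$ by $X$ costs $\preceq1/R$. Finally, $\mathbb E|y_I|^2-D=|x_I|^2$. □

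### 2.3. Superposition of the levels

Let $P$ be the posterior in the Gaussian experiment, conditioned on $M\le J_+$. The next theorem compares it with the oracle. The comparison survives a large change of measure, which will let us pass to other models.

**Theorem 2.5.** *Fix $c\in(0,1)$. If $Q$ is a random probability measure with $dQ/dP\le\exp(N^{1-c})$, then $\mathbb E\,\mathcal W_2^2(Q,P^\circ)=o(N)$.*

*Proof.* Let $\omega_j=Q(M=j)$, and let $Q_j$ and $P_j$ be the conditional laws given $M=j$. Thus $P_j$ is the product of the $P_g$ of level at most $j$. By convexity and the triangle inequality,
$$\tfrac12\mathcal W_2^2(Q,P^\circ)\le\sum_{\text{level}(g)\le J_+}\mathcal W_2^2(P_g,P_g^\circ)+\sum_j\omega_j\mathcal W_2^2(Q_j,P_j)+\sum_j\omega_jB_j,$$
where $B_j=\sum_{\text{level}(I)>j}\int|\theta_I|^2dP^\circ$. We bound the expectations of the three sums.

*First sum.* There are $O(N\Lambda^{-4})$ cells of level below $J_-$. By Lemma 2.2 and (R) they contribute $O(N\Lambda^{-2})$. The levels from $J_-$ to $J+a$ contribute $O(2^aN\Lambda^{-1/13})$, by Lemma 2.4. For the remaining levels, bound $\mathcal W_2^2$ by twice the sum of the second moments. Lemma 2.4, (R) and (2.2) then give $O(2^{-2\alpha a}N+N\Lambda^4\delta^{1/5})$. As $a$ is arbitrary, the first sum has expectation $o(N)$.

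*Second sum.* Let $\Delta_j$ be the Kullback–Leibler divergence of $Q_j$ from $P_j$. By the chain rule, $\sum\omega_j\Delta_j\le N^{1-c}$. Marton's inequality [15] says that a product measure with $\Gamma$ factors and a measure at divergence $\Delta$ from it can be coupled so that on average at most $\sqrt{\Gamma\Delta/2}$ coordinates differ. We apply it with the groups as coordinates, so that $\Gamma\lesssim N\Lambda^4$. Put
$$\Xi=\sum_{\text{level}(I)\le j}\big(|\theta_I-y_I|^2/4-U_I-\Lambda\big)^+ .$$
There are at most $n$ terms. Successive conditioning and Lemma 2.2 give $\int e^\Xi dP_j\le(1+1/n)^n\le e$. Hence $\int\Xi\,dP_j\le1$ and, by the entropy inequality, $\int\Xi\,dQ_j\le\Delta_j+1$. It follows that
$$\mathcal W_2^2(Q_j,P_j)\lesssim K_{J_+}\big(\max_IU_I+\Lambda\big)\sqrt{\Gamma\Delta_j}+\Delta_j+1,$$
with the maximum over levels up to $J_+$. Since $K_{J_+}=N^{o(1)}$ and $\mathbb E\max_IU_I\lesssim\Lambda^2$, the second sum has expectation at most $N^{1-c/2+o(1)}$.

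*Third sum.* Let $j^*=J+a$. For $j<j^*$ put
$$b_j=\sum|x_I|^2,\qquad T_j=\sum\log\big(f_{G_g^0}/\phi\big)(y_I),$$
with both sums over the cells with level in $(j,j^*]$. Let $b_j=0$ for $j\ge j^*$.

The gradient of $\log(f_{G^0}/\phi)$ is the mean of $G^0(\cdot\mid y)$. So the Gaussian Poincaré inequality and (R) give $\operatorname{Var}T_j\le b_j$. If $v$ is the average of $|x_I|^2$ over a group, the maximum entropy property of the normal law gives
$$\int f_{G^0}\log\frac{f_{G^0}}\phi\ge\tfrac12\big(v-D\log(1+v/D)\big)\ge\frac{v^2}{4(v+D)}.$$
By Cauchy–Schwarz, $\mathbb ET_j\ge b_j^2/(4(b_j+d^*))$, where $d^*\le N\Lambda^{o(1)}$ is the total dimension up to level $j^*$.

Comparing $M=j$ with $M=j^*$ shows that $P(M=j)\le e^{X-T_j}$, where
$$X=\log(1/\pi_{j^*})+\sum_{\text{level}(g)\le j^*}S_g^+ .$$
Lemmas 2.2 and 2.3 give $\mathbb EX\lesssim2^aN/\Lambda$. Moreover,
$$\omega_j(T_j-X-N^{1-c})\le\omega_j\log(1/\omega_j)\le1.$$
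Sum over $j<j^*$ and take expectations. For $\bar b=\mathbb E\sum\omega_jb_j$, the inequalities of Jensen and Cauchy–Schwarz give
$$\frac{\bar b^2}{4(\bar b+d^*)}\le\mathbb E\sum_{j<j^*}\omega_j\,\mathbb ET_j\le\frac{C2^aN}\Lambda+\sqrt{j^*\bar b}.$$
As $d^*\le N\Lambda^{o(1)}$, this forces $\bar b=o(N)$.

Finally, for every $j$,
$$B_j\le2b_j+2\!\!\sum_{\text{level}(I)<J_-}\!\int|\theta_I-x_I|^2dP^\circ+\sum_{l=J_-}^{j^*}\Big|\sum_{\text{level}(I)=l}\Big(\int|\theta_I|^2dP^\circ-|x_I|^2\Big)\Big|+B_{j^*}.$$
The second term has expectation $o(N)$ by (2.3). In the third, each inner sum is centered by (R) and has independent terms of size $\preceq1$, so the expectation is $\preceq\sqrt N$. Also $\mathbb EB_{j^*}\lesssim2^{-2\alpha a}N$. Let $n\to\infty$ and then $a\to\infty$. □

## 3. Posterior calibration

Write $\Pi(\cdot\mid X^{(n)})$ for the posterior based on the prior (2.1). Let $\mu_t$ be the posterior law of $w(t)$, and $q_n(t,p)$ its lower $p$-quantile. Let $\hat w_n$ be the posterior mean, and $\rho_n(\gamma)$ the smallest radius of an $L_2$-ball around $\hat w_n$ with posterior mass at least $1-\gamma$. From now on, $\mathcal W_2$ between laws of functions refers to the norm $\|\cdot\|$.

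We treat the white noise model first. The other settings are then reduced to the Gaussian experiment through Theorem 2.5.

### 3.1. White noise

Suppose that we observe $dX^{(n)}_t=w_0(t)\,dt+n^{-1/2}dB_t$ on $[0,1]$, where $B$ is a Brownian motion.

A *test* is a function $\Phi(\mu,x)$ of a distribution $\mu$ on $\mathbb R$ with finite mean and a point $x$. We require it to be bounded, Lipschitz for $\mathcal W_1(\mu,\mu')+|x-x'|$, and invariant under a common translation of $\mu$ and $x$. Translates and multiples of a distribution are written as $\mu-x$ and $\mu/\varepsilon$. Part (ii) below says that no test can tell the true function from a posterior draw.

**Theorem 3.1.** *Let $\alpha,L>0$, let $A\subset[0,1]$ be a Borel set, and let $p,\gamma\in(0,1)$. The following hold uniformly in $w_0\in\Sigma(\alpha,L)$.*

(i) *For a constant $C$, $\Pi(\|w-w_0\|>C\varepsilon_n\mid X^{(n)})\to0$ in probability. Moreover,*
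$$\rho_n(\gamma)=\|\hat w_n-w_0\|+o_P(\varepsilon_n).$$

(ii) *For every test $\Phi$, in probability,*
$$\int_A\Big[\Phi\Big(\frac{\mu_t}{\varepsilon_n},\frac{w_0(t)}{\varepsilon_n}\Big)-\int\Phi\Big(\frac{\mu_t}{\varepsilon_n},\frac x{\varepsilon_n}\Big)\mu_t(dx)\Big]dt\to0.$$

(iii) *For every $\eta>0$, with probability tending to one,*
$$\begin{aligned}\lambda\{t\in A:w_0(t)<q_n(t,p)+\eta\varepsilon_n\}&\ge p\lambda(A)-\eta,\\ \lambda\{t\in A:w_0(t)\le q_n(t,p)-\eta\varepsilon_n\}&\le p\lambda(A)+\eta.\end{aligned}$$

*Proof.* We first show that
$$\mathbb E\,\mathcal W_2^2\big(\Pi(\cdot\mid X^{(n)}),P^\circ\big)=o(\varepsilon_n^2). \tag{3.1}$$
By Theorem 2.5 with $Q=P$, it suffices to discard the event $M>J_+$. Let $\mathbb E_*$ refer to the law of the data with $x_I$ set to zero above level $J_+$. On $\{M=j\}$, for $j>J_+$, the posterior is bounded by $\pi_j/\pi_{J_+}$ times a product of two measures. One is $P_{J_+}$. The other is the prior of the higher levels, multiplied by their likelihood ratio against zero. Under $\mathbb E_*$ this ratio has mean one and is independent of $P_{J_+}$. Hence, by Lemma 2.2,
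$$\mathbb E_*\int_{M>J_+}(1+\|w\|^2)^2\,d\Pi(w\mid X^{(n)})\le\sum_{j>J_+}\frac{\pi_j}{\pi_{J_+}}(n2^j)^C\le e^{-cN\Lambda^3}.$$
By (2.2), the likelihood ratio of the true law has second moment at most $e^{CN}$ under $\mathbb E_*$. By Cauchy–Schwarz, the posterior integral of $1+\|w\|^2$ over $\{M>J_+\}$ therefore has exponentially small expectation. The moments of $\int\|w\|^2dP$ grow at most polynomially, so (3.1) follows.

(i) Let $\hat w^\circ$ be the mean of $P^\circ$, and $w^\circ$ a draw from it. Both $\|w_0-\hat w^\circ\|^2$ and $\|w^\circ-\hat w^\circ\|^2$ are sums over the cells of independent terms. By (R) they have the same expectation $s_n^2$, and $s_n\lesssim\varepsilon_n$ by Lemma 2.1. By (2.2) and (2.3), the levels outside $[J_-,J_+]$ contribute $o(\varepsilon_n^2)$ in mean. The other levels give $\preceq N$ terms of size $\preceq1/n$. So both sums equal $s_n^2+o_P(\varepsilon_n^2)$.

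By (3.1), $\|w_0-\hat w_n\|$ and the distance from a posterior draw to $\hat w_n$ both equal $s_n+o_P(\varepsilon_n)$. This proves (i).

(ii) For $t$ in a critical cell $I$, let $\nu_t$ be the law of $w_I(t)$ under $P^\circ$. By Lemma 2.1,
$$\int_0^1\mathcal W_1\big(\mu_t-w_0(t),\ \nu_t-w_{0,I}(t)\big)\,dt\le\mathcal W_2\big(\Pi(\cdot\mid X^{(n)}),P^\circ\big)+R_a, \tag{3.2}$$
where $\mathbb ER_a\lesssim(2^{-\alpha a}+o(1))\varepsilon_n$. The function $\Phi(\mu,x)-\int\Phi(\mu,x')\mu(dx')$ is again a test. Since $a$ is arbitrary, it is therefore enough to prove (ii) with $(\nu_t,w_{0,I}(t))$ in place of $(\mu_t,w_0(t))$.

The integrand is bounded, so we may take $A$ to be a finite union of intervals. The lengths of the critical groups tend to zero, so we may then replace $A$ by a union of such groups. The integrals over the critical cells $I$ are independent and bounded by $C\lambda(I)$. By (R), applied at each relative position in the cell, their sum over a group has mean zero. The total variance is $O(\max\lambda(I))\to0$.

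(iii) Let $\chi(u)=(u\vee0)\wedge1$ and $h_\mu(x)=\int\chi((x-x')/\eta)\,\mu(dx')$. For $F_\mu$ the distribution function of $\mu$,
$$F_\mu(x-\eta)\le h_\mu(x)\le F_\mu(x-).$$
The test $\chi(2(p-h_\mu(x))/\eta)$ has $\mu$-integral at least $p-\eta/2$, and it vanishes unless $x-\eta$ is strictly below the $p$-quantile of $\mu$. The test $\chi(1+2(p-h_\mu(x+\eta))/\eta)$ has $\mu$-integral at most $p+\eta/2$, and it equals one if $x+\eta$ is at most this quantile. Apply (ii) to both. □

The displacement in (iii) matters only if the true function lies within $o(\varepsilon_n)$ of a posterior quantile on a sizeable set. We show that this is exceptional, in a sense similar to prevalence [10]. Let $\psi\in C^\infty(\mathbb R)$ be supported in $[0,1]$, nonzero almost everywhere there, and of integral zero. It may be arbitrarily small. Put
$$V(t)=\sum_{j\ge0}\sum_{l=0}^{2^j-1}2^{-j\alpha}V_{jl}\,\psi(2^jt-l),$$
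with $V_{jl}$ independent and uniform on $[-1,1]$. For noninteger $\alpha$, all realizations of $V$ lie in a fixed Hölder ball of order $\alpha$.

**Theorem 3.2.** *Let $\alpha>0$ be noninteger and let $w_1\in C^\alpha[0,1]$ be arbitrary. For almost every realization of $w_0=w_1+V$, and all Borel sets $A$ and all $p,\gamma\in(0,1)$,*
$$\lambda\{t\in A:w_0(t)\le q_n(t,p)\}\to p\lambda(A),\qquad \frac{\rho_n(\gamma)}{\|\hat w_n-w_0\|}\to1$$
*in probability under $w_0$. The first limit also holds with strict inequality. In particular, (1.1) holds.*

*Proof.* Let $\hat q_n$ be any estimators and let $\beta\in(0,1)$. We claim that, for small $\eta$,
$$\Pr\big(\lambda\{t:|\hat q_n(t)-w_0(t)|\le\eta\varepsilon_n\}>\beta\big)\le e^{-N}, \tag{3.3}$$
where the probability is over both $V$ and the data.

Condition on the $V_{jl}$ with $j\ne J$, and write $w^v$ for $w_0$ as a function of $v=(V_{Jl})_l$. For a fixed function $q$, consider the fractions of the $2^J$ dyadic intervals on which $|q-w^v|\le\eta\varepsilon_n$. These are independent, with means at most
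$$b(\eta)=\int_0^1\big(1\wedge\eta/|\psi(t)|\big)\,dt,$$
which tends to zero with $\eta$. By Chernoff's bound, their average exceeds $\beta$ with probability at most $(eb(\eta)/\beta)^{\beta2^J}$. The same bound holds for $q=\hat q_n$ if the data are generated from $w^0$, independently of $v$.

Since $\|w^v-w^0\|_\infty\lesssim\varepsilon_n$, the likelihood ratio of $w^v$ to $w^0$ has second moment at most $e^{CN}$. Cauchy–Schwarz now gives (3.3).

The bound (3.3) is summable in $n$. So for almost every $V$ the conditional probability given $V$ tends to zero. Apply this, for all rational $\beta$ and $p$, to $q_n(\cdot,p)$, and combine it with Theorem 3.1(iii). Monotonicity extends the conclusion to all $p$. Applied to $\hat w_n$ with $\beta=1/2$, it gives $\|\hat w_n-w_0\|\ge\eta\varepsilon_n/2$ with probability tending to one. Theorem 3.1(i) then gives the second limit. □

The quality of a distribution $\mu$ as a forecast of $x$ is commonly measured by the continuous ranked probability score
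$$\operatorname{crps}(\mu,x)=\int\big(F_\mu(u)-1\{x\le u\}\big)^2du$$
(see [7]). In terms of the equal-tailed $(1-\gamma)$-intervals $C_\gamma$ of $\mu$, it equals
$$\int_0^1\Big(\frac\gamma2\lambda(C_\gamma)+\operatorname{dist}(x,C_\gamma)\Big)d\gamma.$$
So it charges for both length and failure to cover. The score is translation invariant, homogeneous of degree one, and Lipschitz for $\mathcal W_1(\mu,\mu')+|x-x'|$. It is also proper: its mean for $x\sim\nu$ is minimal at $\mu=\nu$.

Define the risk of a data-dependent, possibly randomized family of distributions $(\tilde\mu_t)$ as $\mathbb E\int\operatorname{crps}(\tilde\mu_t,w_0(t))\,dt$.

**Theorem 3.3.** *For every noninteger $\alpha>0$ there is a constant $\kappa_\alpha\in(0,\infty)$ with the following property. For every $L>0$, the minimax risk over $\Sigma(\alpha,L)$ and the maximal risk of the marginal posteriors $(\mu_t)$ over $\Sigma(\alpha,L)$ both equal*
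$$(\kappa_\alpha+o(1))\,L^{1/(2\alpha+1)}\varepsilon_n.$$

*Proof.* We renormalize, in the spirit of [13]. Let $R(T)$ be the minimax risk on $[0,T]$, in unit white noise, over all $u$ with $[u]_\alpha\le1$. Treating two subintervals separately shows that $R$ is subadditive. It is locally bounded, so $R(T)/T$ has a finite limit $\kappa_\alpha$.

Put $c_n=(nL^2)^{-1/(2\alpha+1)}$ and $w(t)=Lc_n^\alpha u(t/c_n)$. This substitution shows that the minimax risk over $\{[w]_\alpha\le L\}$ is
$$Lc_n^{\alpha+1}R(1/c_n)=(\kappa_\alpha+o(1))L^{1/(2\alpha+1)}\varepsilon_n .$$
The score is at least a quarter of the distance from $x$ to a median of $\mu$. So (3.3) implies $\kappa_\alpha>0$.

A procedure for functions orthogonal to the polynomials of degree at most $k$ extends to all functions. To extend it, replace the polynomial component of the data by pure noise, apply the procedure, and translate the result by the observed polynomial component. On $[0,T]$ this adds $O(\sqrt T)$ to the risk. The functions with $[w]_\alpha\le L$ that are orthogonal to these polynomials belong to $\Sigma(\alpha,L)$, so the lower bound follows.

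Before extending, we may clip the forecasts to the range of the orthogonal functions, which does not increase the score. This gives a procedure on $[0,T]$, for $T\ge1$, whose risk is at most $R(T)+C\sqrt T$ and whose loss has second moment at most $CT^{2\alpha+2}$.

For the upper bound, (3.1) and (3.2) let us replace $(\mu_t,w_0(t))$ by $(\nu_t,w_{0,I}(t))$, at a cost of $(C2^{-\alpha a}+o(1))\varepsilon_n$. The critical cells of level above $J-\sqrt m$ have total length $O((\sqrt m+a)/m)$. They contribute $o(\varepsilon_n)$, by Lemma 2.1 and Cauchy–Schwarz. On each of the other critical groups, (R) and propriety show that $(\nu_t)$ has the smallest total risk among the rules that apply one randomized function of $y_I$ to every cell. We exhibit such a rule.

Fix a large integer $b$, and cut $I$ into blocks of length $h=2^{b-J}$. Adding independent noise on the orthogonal complement of $H_I$ turns $y_I$ into a white noise observation of $w_{0,I}$ on $I$. On each block apply the procedure above, with $T=h/c_n\asymp2^b$.

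On $I$ write $w_0=f+w_{0,I}+\tilde f$, where $f$ is the projection on the polynomials of degree less than $r_i$. By (2.2), $\tilde f$ has root mean square $O(2^{-\alpha a}\varepsilon_n)$ on each block. The polynomial $f$ is within $O(r\lambda(I)^\alpha)$ of a Taylor polynomial of $w_0$. Markov's inequality for polynomials therefore gives $\|f^{(k+1)}\|_\infty\lesssim r^{2k+3}\lambda(I)^{\alpha-k-1}$. So on each block $f$ differs from a polynomial of degree $k$ by at most
$$Cr^{2k+3}\,2^{(b-\sqrt m)(k+1-\alpha)}h^\alpha=o(\varepsilon_n).$$
Here we used $\alpha<k+1$.

In rescaled units, $w_{0,I}$ is thus within $L_2$-distance $C\sqrt T(2^{-\alpha a}+o(1))$, on each block, of a function with $[u]_\alpha\le1$. By the second moment bound and Cauchy–Schwarz for the likelihood ratio, the risk per block is at most
$$R(T)+C\sqrt T+C_b(2^{-\alpha a}+o(1)).$$
Sum over the blocks, and let $n$, $a$ and $b$ tend to infinity in this order. □

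### 3.2. Density estimation

Let $X_1,\dots,X_n$ be a sample from $p_0=p_{w_0}$, where $p_w=e^w/\int_0^1e^w$ and $\int w_0=0$. We omit the constant $Z_0$ from the prior and from the Gaussian experiment.

**Theorem 3.4.** *For $\alpha>1/2$, Theorems 3.1 and 3.2 hold in the density model (with $\int w_1=0$). They also hold with $\log p_w$ and $\log p_0$ in place of $w$ and $w_0$. In particular, for the functions of Theorem 3.2, the credible intervals for $p_0(t)$ satisfy the analogue of (1.1).*

*Proof.* The proofs of Theorems 3.1 and 3.2 use the model in two places. One is the second moment bound for likelihood ratios, which here is $(1+C\varepsilon_n^2)^n\le e^{CN}$. The other is (3.1), and convergence in probability suffices there. We establish this on an enlarged probability space.

*Expansion of the likelihood.* Let $E$ be the sum of the $H_I$ of level at most $J_+$, and let $w_*$ be the projection of $w_0$ on $E$. Together with the constants, $E$ is a space of piecewise polynomials of degree less than $r$, on intervals with lengths between $2^{-J_+-4m}$ and $2^{-J_+}$. Hence
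$$\dim E\le N\Lambda^5,\qquad\|w_*-w_0\|_\infty\preceq\varepsilon_n,\qquad\|h\|_\infty\preceq\sqrt N\|h\|\quad(h\in E).$$
Consider $w=w_*+h$ with $h\in E$ and $\|h\|\le2\Lambda^5\varepsilon_n$, and put $e=w-w_0$. Then $\|e\|_\infty\preceq N/\sqrt n\le N^{-c}$, because $\alpha>1/2$. Uniformly in such $h$, the log-likelihood satisfies
$$\ell_n(w)-\ell_n(w_0)=\sqrt n\,\mathbb Ge-\tfrac n2\,\mathcal I(e)+O_P(N^{1-c}). \tag{3.4}$$
Here $\mathbb Ge=n^{-1/2}\sum_i(e(X_i)-\int ep_0)$ and $\mathcal I(e)=\int\iota e^2-(\int\iota e)^2$, with $\iota=p_0$. The function $\iota$ is bounded away from zero and Hölder of order $1/2$. On $E$ we have $\mathcal I(h)\asymp\|h\|^2$.

Replace $\iota$ by a step function on the pieces of $E$, and use that $w_0-w_*$ is orthogonal to $E$ and to the constants. This shows that the cross term of $h$ and $w_*-w_0$ in $\mathcal I(e)$ is $\preceq N^{-1/2}\varepsilon_n^2$.

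Split $h=h'+h''$ into the levels up to $J/2$ and above $J/2$. Let $\iota_g$ be a value of $\iota$ on the group $g$, and let $h_g=\sum_{I\in g}h_I$. With sums over the groups of level above $J/2$,
$$\Big\|\iota h''-\sum\iota_gh_g\Big\|\lesssim\sum_{j>J/2}(K_j2^{-j})^{1/2}\|h\|\lesssim N^{-1/5}\|h\|.$$
Since $\sum\iota_gh_g$ is orthogonal to $h'$ and to the constants,
$$\mathcal I(h)=\mathcal I(h')+\sum\iota_g\|h_g\|^2+O(N^{-1/5}\|h\|^2).$$

The component $h'$ lies in a space of dimension $\preceq\sqrt N$, so $\sqrt n\,\mathbb Gh'=O_P(N^{4/5})$ uniformly. For $h''$ we use Yurinskii's coupling ([18], Chapter 10, Theorem 10). It states that a sum of independent centered vectors $\zeta_i\in\mathbb R^d$ can be coupled within distance $3s$ of a Gaussian vector with the same covariance, except with probability $C\beta(1+|\log\beta|/d)$, where $\beta=ds^{-3}\sum\mathbb E|\zeta_i|^3$.

In our case $d\preceq N$ and $\sum\mathbb E|\zeta_i|^3\preceq N^{3/2}/\sqrt n$. For $s=N^{1/2-c}$ with small $c$ we get $\beta\preceq N^{1+3c}/\sqrt n\to0$. The covariance, and hence its square root, is within $O(N^{-c})$ in operator norm of the diagonal one given by the $\iota_g$. Let the $z_I$ at these levels be the components of the standardized Gaussian vector, and choose the other $z_I$ independently. This defines the Gaussian experiment. For some $c\in(0,1/5)$, with probability tending to one,
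$$\ell_n(w_*+h)-\ell_n(w_*)=\ell^G(h'')-\tfrac n2\mathcal I(h')+O(N^{1-c}), \tag{3.5}$$
where $\ell^G(h'')$ is the Gaussian log-likelihood ratio of $w_*+h''$ to $w_*$. The Gaussian log-likelihood itself satisfies (3.5), with $n\mathcal I(h')$ replaced by $|h'|^2$.

*Localization.* By the urn bound in Lemma 2.2, the prior gives mass at least $e^{-N\Lambda^2}$ to the event that $M=J$ and $\|w_I-w_{0,I}\|\le n^{-2}$ at all levels up to $J$. By (3.4), both $\ell_n(w)-\ell_n(w_0)$ on this event and $\ell_n(w_*)-\ell_n(w_0)$ are $O_P(N)$. So $\int e^{\ell_n(w)-\ell_n(w_0)}d\Pi\ge e^{-2N\Lambda^2}$ with probability tending to one. We discard three sets.

First, the prior integral of $1+\|w\|_\infty^2$ over $\{M>J_+\}$ is at most $e^{-cN\Lambda^3}$. By Fubini's theorem and Markov's inequality, the posterior integral is exponentially small.

Second, for $\|h\|=\Lambda^5\varepsilon_n$ the right side of (3.5) is at most $-cN\Lambda^{10}$. By concavity of $\ell_n$, the left side obeys this bound for all larger $h\in E$.

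Third, within this ball consider the set where $n\|h'\|^2>N^{1-c/2}$. Given $h''$, the prior probability that $n\|h'\|^2\le1$ is at least $e^{-N^{2/3}}$. This follows from the urn bound, with an extra factor $\pi_{\lfloor J/2\rfloor}$ when $w$ has no levels above $J/2$. By (3.5), the posterior mass of the set is at most $\exp(-c'N^{1-c/2})$, for some $c'>0$.

Thus the posterior integral of $1+\|w\|_\infty^2$ is exponentially small outside
$$\mathcal B=\{M\le J_+,\ \|h\|\le\Lambda^5\varepsilon_n,\ n\|h'\|^2\le N^{1-c/2}\}.$$
The same argument in the Gaussian experiment gives $P(\mathcal B)\to1$ in probability. On $\mathcal B$ the two log-likelihoods differ by a constant plus $O(N^{1-c/2})$. So, with probability tending to one, the posterior conditioned on $\mathcal B$ has density at most $\exp(N^{1-c/3})$ relative to $P$. Let $Q$ be this conditioned posterior when the bound holds, and let $Q=P$ otherwise. Theorem 2.5 gives (3.1) in probability.

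*The normalizing constant.* On $\mathcal B$, the orthogonality relations above give $\int p_0e=o(\varepsilon_n)$. Therefore $\log p_w-\log p_0=w-w_0+o(\varepsilon_n)$ there. Outside $\mathcal B$ use $|\log\int e^w|\le\|w\|_\infty$. So the posterior law of $\log p_w-\log p_0$ has the same approximation as that of $w-w_0$, and Theorem 3.1 carries over. In (3.3), the normalizing constant of $w^v$ varies by $O(\varepsilon_n)$ with $v$. A union bound over a grid of $O(1/\eta)$ values for it gives (3.3) for $\log p_0$. Finally, quantiles commute with the exponential function. □

### 3.3. Fixed design regression

Let $Y_i=w_0(i/n)+Z_i$ for $i=1,\dots,n$, with independent standard normal errors.

**Theorem 3.5.** *For $\alpha>1/2$, Theorems 3.1 and 3.2 hold in the regression model.*

*Proof.* The log-likelihood is concave, and the second moment bound for likelihood ratios is immediate. The proof of Theorem 3.4 applies with the constants included in $E$, and with
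$$\iota=1,\qquad\mathcal I(e)=\|e\|^2,\qquad\mathbb Ge=n^{-1/2}\sum_iZ_ie(i/n).$$
It remains to compare sums with integrals.

Let $\bar e$ be the step function equal to $e(i/n)$ on $((i-1)/n,i/n]$. The number of these intervals that contain a break point of $E$ is $\preceq N$. On the other intervals, Markov's inequality for polynomials and the Hölder continuity of $w_0$ give $|\bar e-e|\preceq N/n+n^{-1/2}$. Hence
$$\|\bar e-e\|\preceq n^{-1/2}+\sqrt{N/n}\,\|e\|_\infty\preceq N^{-c}\varepsilon_n,$$
which proves (3.4). The same estimate for $h\in E$ with $\|h\|=\varepsilon_n$ shows that the covariance of $\mathbb G$ on $E$ is within $O(N^{-c})$ of the identity. □

### 3.4. Classification

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. Assume that $X_i$ has a positive Lipschitz density $f_X$ on $[0,1]$ and that $\Pr(Y_i=1\mid X_i)=\Psi(w_0(X_i))$, where $Y_i\in\{0,1\}$ and $\Psi$ is the logistic function.

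**Theorem 3.6.** *For $\alpha>1/2$, Theorems 3.1 and 3.2 hold in the classification model. In particular, for the functions of Theorem 3.2, the credible intervals for $\Psi(w_0(t))$ satisfy the analogue of (1.1).*

*Proof.* Again the log-likelihood is concave, and the likelihood ratios in (3.3) have second moments at most $(1+C\varepsilon_n^2)^n$. We follow the proof of Theorem 3.4, with the constants included in $E$ and
$$\iota=f_X\Psi'(w_0),\qquad\mathcal I(e)=\int\iota e^2,\qquad\mathbb Ge=n^{-1/2}\sum_i\big(Y_i-\Psi(w_0(X_i))\big)e(X_i).$$
The covariance of $\mathbb G$ is $\mathcal I$. Taylor's theorem gives
$$\ell_n(w)-\ell_n(w_0)=\sqrt n\,\mathbb Ge-\tfrac12\big(1+O(\|e\|_\infty)\big)\sum_i\Psi'(w_0(X_i))\,e(X_i)^2 .$$
Let $e_1,\dots,e_d$ be an orthonormal basis of $E$, and let $e_0=(w_*-w_0)/\varepsilon_n$. Then $\|\sum_se_s^2\|_\infty\preceq N$. So the matrix with entries $n^{-1}\sum_i\Psi'(w_0(X_i))e_s(X_i)e_{s'}(X_i)$ has expected squared Frobenius distance $\preceq N^2/n\le N^{-c}$ from its mean. The coefficient vector of $e$ in this system has norm $\preceq\varepsilon_n$, so (3.4) follows. The last assertion holds because quantiles commute with $\Psi$. □
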